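# Fixation times of coupled Wright–Fisher diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without mutation, the coupled Wright–Fisher diffusion ends in a population with a single genotype. This paper asks how long interactions between loci can postpone that moment. For pairwise interactions between $L$ biallelic loci, the mean fixation time is shown to be $O(\log^2L)$, uniformly over all selection coefficients, interaction networks and initial states. The neutral process can already take time of order $\log L$. For interactions of order $p$ the bound is $O(p\log^2L)$, and it extends to any number of alleles. The dependence on $p$ is sharp up to logarithmic factors. In particular, there are constant haploid fitness landscapes, of unrestricted order and with very large fitness differences, whose mean fixation time is at least of order $L/\log^2L$.

*MSC2020 subject classifications.* Primary 60J60; secondary 60J70, 92D10.

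## 1. Introduction

Genetic drift removes variation from a finite population, and a basic question about any form of selection is whether it can resist this loss. At a diploid locus it can, since heterozygote advantage makes the fixation time exponentially large in the selection coefficient. In a haploid population with constant fitnesses, the candidate mechanism is epistasis, that is, interaction between loci.

The coupled Wright–Fisher diffusion [1] models freely recombining haploid loci with pairwise interactions; see [6] for its dual process and [7] for a related multilocus model. García-Pareja, Hult and Koski [9] simulate it exactly, using its density with respect to independent neutral diffusions. In their model a locus may not interact with itself, and for this reason the density contains no second derivatives of the fitness. Their experiments with small mutation rates lie close to the mutation-free case, in which every path ends at a vertex of the state space. This suggests a question. *Can any interaction matrix, however large, keep the population polymorphic for much longer than neutrality does?*

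For infinite populations at linkage equilibrium, Mehta, Panageas and Piliouras [13] and Novak and Barton [15] show that constant haploid selection eliminates variation, apart from degenerate cases. Away from linkage equilibrium it need not do so [16]. These results do not bound the time taken. Fixation times of independent loci are studied in [11]. With selection, the density of [9] gives a bound that is linear in the range of the fitness, see (7) below. Livnat et al. [12] obtain polynomial convergence times for a discrete model with two fitness values and weak selection.

The closest analytic results concern incompressible drifts. The selection flow preserves a volume, as observed for games by Eshel and Akin [4]. Exit times from a bounded domain can be bounded uniformly over incompressible drifts [2, 10], although such a drift can increase them [10]. Those results do not apply here. The preserved volume is infinite, and the process continues after reaching the boundary, where each loss of an allele destroys volume.

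The main contribution of this paper is an answer to the question that is sharp up to logarithmic factors. If $T(L,p)$ is the supremum of the mean fixation time over biallelic landscapes of order at most $p$ and over initial states, then for $2\le p\le L$
$$
c\max\Big\{\log L,\frac{p}{\log^2p}\Big\}\le T(L,p)\le Cp\log(2L)\log(2L/p).
$$
Pairwise epistasis of any strength can therefore add at most one logarithmic factor to the neutral time, while epistasis of high order can make the time nearly linear in $L$. I know of no earlier bound of either kind. The upper bound uses Nash's energy method [14] and an uncertainty principle of Fefferman–Phong type [8], both proved here in the form needed.

Section 2 describes the model. Section 3 states the upper bounds and Section 4 constructs the slow landscapes. Section 5 gives examples and remaining questions, and the proofs are collected in Section 6. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

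## 2. Background

### 2.1. Coupled Wright–Fisher diffusions without mutation

Let locus $i\in\{1,\dots,L\}$ carry $d_i\ge2$ alleles, and put $d=\max d_i$ and $n=\sum_i(d_i-1)$. The frequency of allele $a$ is $x_a$, and the state space $\mathcal X$ is a product of $L$ simplices. Omitting the last allele of each locus leaves $n$ free coordinates.

A *landscape* is a real function $f$ of the genotype $\sigma$. Its mean fitness is $V(x)=\langle f\rangle_x$, where $\langle\cdot\rangle_x$ denotes expectation when the loci of $\sigma$ are drawn independently according to $x$. The process studied is
$$
dX_t=D(X_t)\nabla V(X_t)\,dt+D^{1/2}(X_t)\,dB_t,\tag{1}
$$
where $D_{aa'}=x_a(\delta_{aa'}-x_{a'})$ for alleles of the same locus and $D_{aa'}=0$ otherwise.

The landscape has *order at most $p$* if it is a sum of functions of at most $p$ loci each. Then $V$ has degree at most $p$. Order at most two gives the potential $\bar x^Ts+\frac12\bar x^TH\bar x$ of [9], with $H$ symmetric and zero on its diagonal blocks. The *strength* $K$ is the largest change in $f$ caused by changing one locus.

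Write $\Gamma(u,v)=\nabla u^TD\nabla v$ and $\Gamma(u)=\Gamma(u,u)$. The generator is $\mathcal L_V=\mathcal L_0+\Gamma(V,\cdot)$, with $\mathcal L_0=\frac12\sum D_{aa'}\partial_a\partial_{a'}$. Since $V$ is affine in each locus,
$$
\mathcal L_0V=0,\quad |\Gamma(V,x_a)|\le Kx_a(1-x_a),\quad\Gamma(V)\le nK^2,\quad\max V-\min V\le nK.\tag{2}
$$
With $\mu=\prod_ax_a^{-1}$, the product running over all alleles, direct differentiation gives
$$
\nabla\cdot(\mu D\nabla u)=2\mu\,\mathcal L_0u.\tag{3}
$$
Taking $u=V$ shows that selection preserves $\mu\,dx$. If $a$ is a free coordinate and $a'$ is the omitted allele of its locus, then
$$
\Gamma(u)\ge x_ax_{a'}(\partial_au)^2.\tag{4}
$$

The operator $\mathcal L_V$ is a generalized Kimura operator on a compact manifold with corners. By [3, Chapter 11], its martingale problem is well posed, and for smooth $g$ the function $u_t(x)=\mathrm E_xg(X_t)$ is smooth up to the boundary and solves $\partial_tu=\mathcal L_Vu$.

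A *face* $F$ is the set of states in which exactly a prescribed set of alleles is present. Integrals over $F$ use Lebesgue measure in its free coordinates, or unit mass if $F$ is a vertex. Let $\dim x$ be the dimension of the face containing $x$. Lost alleles never return, and from a face of dimension $k$ the process is again of the form (1), with $n=k$ and no larger order or strength. The *fixation time* is
$$
\tau=\inf\{t:\dim X_t=0\}.
$$

### 2.2. Comparison with the neutral process

By Girsanov's theorem and $\mathcal L_0V=0$, the law of (1) on $[0,t]$ has density
$$
\exp\Big\{V(X_t)-V(X_0)-\frac12\int_0^t\Gamma(V)(X_s)\,ds\Big\}\tag{5}
$$
with respect to the neutral law. This is the mutation-free form of the density in [9].

A neutral locus at time $t$ has the following representation [5]. Let $A_\infty$ be the death process started from infinity that leaves state $m$ at rate $\binom m2$. Draw a multinomial sample of size $A_\infty(t)$ from the initial frequencies. Then draw a Dirichlet vector with the sample counts as parameters, alleles with count zero being absent.

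The time $A_\infty$ takes to reach $m$ is a sum of independent exponential variables with total mean $2/m$. Its exponential moment of order $m/2$ is at most $e^2$, so
$$
\Pr(A_\infty(t)>m)\le e^{2-mt/2},\qquad m\ge1.\tag{6}
$$
Combining (5) with (6) for $m=1$ gives
$$
\mathrm E_x\tau\le2(\max V-\min V+\log L+3).\tag{7}
$$
The comparison is more efficient over short times.

**Lemma 2.1.** *Let $M=4(K+1)$ and $t_0=M^{-2}$. For every bounded measurable $g$ and every $x$,*
$$
|\mathrm E_xg(X_{t_0})|^2\le(44dM^2)^n\sum_F\int_Fg^2.
$$

## 3. Upper bounds on the fixation time

The first main result involves neither the strength of selection nor the interaction network.

**Theorem 3.1.** *Let $X$ solve (1) for a landscape of order at most $p$, where $1\le p\le n$. For every initial state $x$,*
$$
\mathrm E_x\tau\le Cp\log(2n)\log(2n/p).
$$
*In particular, $\mathrm E_x\tau\le C\log^2(2n)$ for every choice of $s$ and $H$ in the pairwise model.*

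The proof replaces $\mu$ by a finite measure on each face, cut off at the frequency below which drift dominates selection. With $M=4(K+1)$, put
$$
w(y)=\frac{1-e^{-My}}{1-e^{-M}},\qquad\rho_F=\prod_a\frac{w(x_a)}{x_a},\qquad U_F=\sum_a\frac{1-x_a}{x_a+1/M},
$$
where $a$ runs over the alleles present on $F$. Concavity gives $1\le w(y)/y\le\min(2M,1/y)$. At least $\dim F$ of these alleles have frequency at most $1/2$, so $U_F\ge\frac12\dim F$.

**Lemma 3.2.** *For every landscape of strength at most $K$, every face $F$ and every smooth $u$,*
$$
2\int_Fu\,\mathcal L_Vu\,\rho_F\le-\frac1{24}\int_F\big(\Gamma(u)+U_Fu^2\big)\rho_F+M\sum_{F'}\int_{F'}u^2\rho_{F'},
$$
*where $F'$ runs over the faces obtained from $F$ by losing one allele.*

The last term accounts for the volume destroyed at the boundary. It leads to a delay that is only logarithmic in the strength.

**Proposition 3.3.** *For every landscape and initial state, the mean time until $\dim X_t\le n/2$ is at most $C\log(d(K+2))$. Consequently $\mathrm E_x\tau\le C\log(2n)\log(d(K+2))$.*

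The strength is then removed by showing that a very steep landscape cannot stay in force for long.

**Proposition 3.4.** *If the order is at most $p\le n$ and $K\ge(3n)^{108p}$, then from every initial state the mean time until $\dim X_t<n$ is at most $C/n$.*

## 4. Landscapes that delay fixation

In this section all loci are biallelic, $\sigma\in\{0,1\}^L$, and $x_i$ is the frequency of allele 1 at locus $i$.

**Theorem 4.1.** *Let $\omega=\omega(L)\to\infty$. There are landscapes on $L$ loci, of unrestricted order and with $\log K=O(L/\log L)$, and initial states with the following property. With probability tending to one, all but $o(L)$ loci have frequencies in $[1/4,3/4]$ throughout the time interval $[0,L/(\omega\log^2L)]$.*

**Corollary 4.2.** *For $2\le p\le L$,*
$$
c\max\{\log L,\ p/\log^2p\}\le T(L,p)\le Cp\log(2L)\log(2L/p).
$$

Informally, the construction works as follows. When fitness is a convex function of the average frequency in a block of loci, the average accelerates and the individual frequencies are drawn together. By volume preservation, slowing down would normally pull them apart again. Instead, a bounded number of loci are lost while the block is still moving fast, and the contraction is retained. This is repeated often enough to offset genetic drift. Since a gradient flow cannot retrace its steps, the block averages follow a long self-avoiding path.

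For the precise definition, let $\omega\to\infty$ with $\omega\le\log L$, and put
$$
N=\lfloor L/\omega\rfloor,\quad\beta=\omega\log^2L,\quad m=2\lceil\log_2L\rceil+4,\quad b=\lfloor L/m\rfloor.
$$

**Lemma 4.3.** *For large $L$ there are distinct vertices $z_0,\dots,z_{N+1}$ of $\{0,1\}^m$ such that $z_{k-1}$ and $z_k$ differ in a single coordinate $j_k$. Moreover, every coordinate changes at least once in any $3m$ consecutive steps, and $O(N/m)$ times in all.*

**Blocks.** Take $m$ disjoint blocks of $b$ loci, and let $s_j$ be the average of $\sigma$, or of $x$, over block $j$. The remaining loci are fixed and play no role. In all quantities attached to step $k$, the alleles of block $j_k$ are relabelled if necessary so that this step changes 0 into 1. With this convention put $\xi_k=s_{j_k}$, and define
$$
R_0=\{s:|s_j-z_0(j)|<0.4\ \text{ for all }j\},
$$
$$
R_k=\{s:\xi_k\ge0.4,\ |s_j-z_k(j)|<0.4\ \text{ for all }j\ne j_k\},\qquad1\le k\le N.
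$$
These regions are disjoint, because a point of $R_k$ determines either the vertex $z_k$ or the edge $z_{k-1}z_k$.

**The slow part.** Fix smooth nonnegative functions on $[0,1]$ as follows.

- $\phi$ is nondecreasing, $\phi'=1$ on $[0,0.69]$, and $\phi=1$ on $[0.7,1]$.
- $\chi$ is nondecreasing, $\chi=0$ on $[0,0.69]$, and $\chi=1$ on $[0.7,1]$.
- $\psi$ is symmetric about $1/2$, with $0\le\psi'\le1/2$ on $[1/2,1]$, $\psi'=1/2$ on $[0.69,0.72]$, and $\psi'=0$ on $[0.73,1]$.

Put
$$
\Phi_k(s)=k+\phi(\xi_k)+\chi(\xi_k)\phi(\xi_{k+1})+\sum_j\psi(s_j).
$$

**The fast part.** Let $\Delta=10^{-3}$, $\varepsilon=\Delta^2/1000$ and $\Lambda=\cosh(\Delta/2)^b$. Fix an integer $r$ so large that
$$
\gamma:=1-20\Delta/r>1/\cosh(\varepsilon/2).
$$
In particular $1-\gamma<\varepsilon$. Let $Y_k$ consist of $r$ loci of block $j_k$ not in $Y_1,\dots,Y_{k-1}$, and let $Z_k$ consist of the loci of that block not in $Y_1,\dots,Y_k$. By Lemma 4.3, $|Z_k|=(1-o(1))b$. With $S=\sum_{i\in Z_k}\sigma_i$, $\bar\sigma=r^{-1}\sum_{i\in Y_k}\sigma_i$ and $h=\lceil|Z_k|/2\rceil$, put
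$$
g_k(\sigma)=\mathbf 1\{S\ge h\}\,(1-\bar\sigma\gamma^{S-h+1}),\qquad f_k(\sigma)=\beta b\,\Phi_k(s(\sigma))+\Lambda\,(k+g_k(\sigma)).
$$

The landscape $f$ equals $f_k$ when $s(\sigma)\in R_k$ with $1\le k\le N$, equals $f_1$ when $s(\sigma)\in R_0$, and vanishes otherwise. Initially $|x_i-z_0(j)|=0.28$ for every locus $i$ of block $j$.

## 5. Examples and remaining questions

Without mutation, the two-locus example of [9] has $V=hx_1x_2$. The bound (7) grows linearly in $|h|$, whereas Theorem 3.1 gives a constant. For a dense matrix $H$ with entries of order one, (7) can be of order $L^2$, whereas Theorem 3.1 gives $O(\log^2L)$. The absence of self-interaction is essential, since $V=hx(1-x)$ describes heterozygote advantage when $h>0$.

The fitness differences in Theorem 4.1 are far beyond the biological range. This is unavoidable, because by Proposition 3.3 a mean fixation time of order $L/\log^2L$ requires $\log K\ge cL/\log^3L$.

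Whether $T(L,2)$ has order exactly $\log L$ is left open. Nothing is claimed here for positive mutation rates or for linked loci.

## 6. Proofs

**Proof of Lemma 2.1.** A Dirichlet density on a face of dimension $k\ge1$, with positive integer parameters summing to $m$, equals $(m-1)\cdots(m-k)$ times a multinomial probability. By (6), the density of a neutral locus on such a face is therefore at most
$$
\mathrm E(A_\infty(t_0)-1)^k\le e^2k!\,(2/t_0)^k\le(16dM^2)^k.
$$
The neutral density on any face of $\mathcal X$ is thus at most $(16dM^2)^n$. The second moment of (5) at time $t_0$ is at most $\exp(t_0\max\Gamma(V))\le e^n$. The Cauchy–Schwarz inequality gives the claim. ∎

**Proof of Lemma 3.2.** The claim is trivial at a vertex. Otherwise work on $F$, drop the subscript, and write $\rho=W\mu$ with $W=\prod_aw(x_a)$. Put
$$
\kappa_a=\frac{x_aw'(x_a)}{w(x_a)}=\frac{Mx_a}{e^{Mx_a}-1},\qquad Z=\sum_a\kappa_a(1-x_a).
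$$
The off-diagonal entries of $D$ are nonpositive and $w''=-Mw'$, so $\mathcal L_0W\le-\frac M2ZW$. By (2), $|\Gamma(V,W)|\le KZW$. Hence
$$
\mathcal L_0W-\Gamma(V,W)\le-\tfrac M4ZW.
$$

For smooth $g$, the vector field
$$
J=\tfrac12\rho D\nabla g+g\rho D\nabla V-\tfrac12g\rho D\nabla\log W
$$
is smooth on the closure of $F$. By (2) and (3),
$$
\nabla\cdot J=\rho\,\mathcal L_Vg-g\mu\,(\mathcal L_0W-\Gamma(V,W)).
$$
On the facet $F'$ where $x_a=0$ we have $\Gamma(x_a,\log W)=1$, and so $J\cdot\nabla x_a=-\frac12w'(0)g\rho_{F'}$. Apply the divergence theorem with $g=u^2$. Since $w'(0)\le2M$ and $\mathcal L_Vu^2=2u\mathcal L_Vu+\Gamma(u)$,
$$
2\int u\,\mathcal L_Vu\,\rho\le-\int\Big(\Gamma(u)+\frac M4Zu^2\Big)\rho+M\sum_{F'}\int_{F'}u^2\rho_{F'}.\tag{8}
$$

It remains to prove a Hardy inequality, for which we use the usual ground-state substitution. Let
$$
\Psi=\frac12\sum_a\log(x_a+1/M),\qquad Q=\sum_a\frac{x_a(1-x_a)}{(x_a+1/M)^2}.
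$$
Then $-2\mathcal L_0\Psi=Q/2$. Dropping the off-diagonal terms gives $\Gamma(\Psi)\le Q/4$ and $\Gamma(\log W,\Psi)\le MZ/2$. We have $\Gamma(u)\ge\Gamma(u^2,\Psi)-u^2\Gamma(\Psi)$, and $D\nabla\Psi$ is tangent to the boundary. Integration by parts therefore gives
$$
\int\Gamma(u)\rho\ge\int u^2\big(-2\mathcal L_0\Psi-\Gamma(\log W,\Psi)-\Gamma(\Psi)\big)\rho\ge\int u^2\Big(\frac Q4-\frac{MZ}2\Big)\rho.
$$
If $x_a<1/M$, then $\kappa_a\ge1/2$. Treating these alleles and the others separately shows that $U\le2Q+2MZ$. Thus
$$
\int(\Gamma(u)+Uu^2)\rho\le\int(9\Gamma(u)+6MZu^2)\rho\le24\int\Big(\Gamma(u)+\frac M4Zu^2\Big)\rho,
$$
and (8) completes the proof. ∎

**Proof of Proposition 3.3.** Define
$$
\|u\|^2=\sum_F(192M)^{n-\dim F}\int_Fu^2\rho_F.
$$
Let $g$ be smooth, with $0\le g\le1$ and $g=0$ on $\{\dim\le n/2\}$. Then $u_t=\mathrm E_\cdot\,g(X_t)$ also vanishes on that set. On all other faces $U_F\ge n/4$, and every face is a facet of at most $n$ faces. Summing Lemma 3.2 gives
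$$
\frac d{dt}\|u_t\|^2\le\Big(-\frac n{96}+\frac n{192}\Big)\|u_t\|^2=-\frac n{192}\|u_t\|^2.
$$
There are at most $2n$ alleles, hence at most $4^n$ faces, and $1\le\rho_F\le(2M)^{2n}$. Therefore $\|g\|^2\le M^{Cn}$.

Apply Lemma 2.1 to $u_t$, and let $g$ increase to the indicator of the relatively open set $\{\dim>n/2\}$. This yields
$$
\Pr{}_x(\dim X_{t_0+t}>n/2)\le(dM)^{Cn}e^{-nt/384}.
$$
Integrating the minimum of this bound and 1 proves the first claim. The second follows from the strong Markov property, since at most $1+\log_2n$ halvings are needed. ∎

**Proof of Proposition 3.4.** Put $\eta=K^{-1/(18p)}\le(3n)^{-6}$ and $\alpha=1/(nK)$, and normalize $V$ so that $0\le V\le nK$. All integrals are over the interior of $\mathcal X$, with weight $\rho$.

Let $g$ be smooth, with $0\le g\le1$ and $g=0$ on the boundary. Put $u_t=\mathrm E_\cdot\,g(X_t)$ and $v=e^{\alpha V}u_t$, so that $u_t\le v\le eu_t$. Since $\mathcal L_0V=0$,
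$$
\partial_tv=\mathcal L_{(1-\alpha)V}v-(\alpha-\alpha^2/2)\Gamma(V)v.
$$
The function $v$ vanishes on the boundary, so Lemma 3.2 gives
$$
\frac d{dt}\int v^2\le-\frac1{24}\int(\Gamma(v)+Uv^2)-\alpha\int\Gamma(V)v^2.\tag{9}
$$
We claim that
$$
\int v^2\le48\eta\int(\Gamma(v)+Uv^2)+\eta\alpha\int\Gamma(V)v^2.\tag{10}
$$

*A large derivative.* Write $V=\sum_Sc_S\prod_{a\in S}x_a$, where $S$ runs over sets of at most $p$ free coordinates. Since $K\le\sum_{S\ne\emptyset}|c_S|$, some nonconstant coefficient is at least $Kn^{-p}$ in absolute value. Choose a nonempty $S=\{a_1,\dots,a_q\}$ that maximizes $(4n)^{|S|}|c_S|$. Then $|c_S|\ge K(4n^2)^{-p}$.

Put $V_j=\partial_{a_1}\cdots\partial_{a_j}V$. By maximality,
$$
|V_q-c_S|\le|c_S|\big((1+\tfrac1{4n})^n-1\big)\le|c_S|/2.
$$
Hence $|V_q|\ge K\eta^{2p}$ everywhere.

*A decomposition.* Let $G$ be the set where all frequencies are at least $\eta$, and for $1\le j<q$ let
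$$
G_j=\{x\in G:|V_j|<\eta^7|V_{j+1}|\}.
$$
Outside $G$ we have $U\ge1/(4\eta)$, because $1/M\le\eta$. On $G\setminus\bigcup_jG_j$ we have $|V_1|\ge K\eta^{9p-7}$. By (4), $\alpha\Gamma(V)\ge\eta^{-12}/n\ge1/\eta$ there.

*The thin sets.* Consider a line in direction $a_{j+1}$ that meets $G$. Along it $V_j$ is affine with constant slope $V_{j+1}$, so the line meets $G_j$ in length at most $2\eta^7$. Only two frequencies vary on the line. Let $I$ be the segment on which both are at least $\eta/2$; its length lies between $\eta$ and 1.

On $I$, the values of $\rho$ differ by a factor of at most $4/\eta^2$, and $(v')^2\le4\Gamma(v)/\eta^2$ by (4). Also
$$
\sup_Iv^2\le\frac2\eta\int_I\big(v^2+(v')^2\big)\,dx.
$$
Multiplying these bounds and integrating over the lines gives
$$
\int_{G_j}v^2\le64\eta^2\int(v^2+\Gamma(v)).
$$
There are at most $n\le1/(3\eta)$ sets $G_j$, and $U\ge1/2$. Their total contribution is thus at most $44\eta\int(\Gamma(v)+Uv^2)$, which proves (10).

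By (9) and (10), $\int v^2$ decays at rate at least $1/(1152\eta)$. As in the previous proof,
$$
\Pr{}_x(\dim X_{t_0+t}=n)\le(dM)^{Cn}e^{-ct/\eta}.
$$
The mean time is therefore at most
$$
M^{-2}+Cn\eta\log(dM)\le Cnp\,\eta\log(1/\eta)\le Cn^2\sqrt\eta\le C/n.\qquad∎
$$

**Proof of Theorem 3.1.** On a face of dimension $k\ge1$, the order is at most $p_k=\min(p,k)$. Call the face *steep* if the restricted landscape has strength at least $(3k)^{108p_k}$. Each dimension is visited at most once, so by Proposition 3.4 the total mean time spent in steep faces is at most $\sum_{k\le n}C/k\le C\log(2n)$.

Now alternate two operations until a vertex is reached: wait until the current face is not steep, then wait until its dimension has at least halved. The waits of the first kind have already been counted. The wait of the second kind numbered $j\ge0$ starts in some dimension $k\le n2^{-j}$. By Proposition 3.3 its conditional mean is at most $Cp_k\log(2k)$. Finally,
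$$
\sum_{j\ge0}\min(p,n2^{-j})\le Cp\log(2n/p).\qquad∎
$$

**Proof of Lemma 4.3.** Split the coordinates into two registers, each with $\lceil\log_2L\rceil$ data bits and two marker bits. Fix distinct data words $\mathsf w_0,\mathsf w_1,\dots$. The registers move in alternate rounds.

In round $t$, one register rests at $\mathsf w_t$ with marker 00. The other starts at $\mathsf w_{t-1}$ with marker 00 and makes the following changes, one bit at a time:

1. it sets its marker to 10 and complements all its data bits;
2. it sets its marker to 11 and changes those data bits that differ from $\mathsf w_{t+1}$;
3. it sets its marker to 01 and then to 00.

During a round, the resting register identifies the round and the moving register never repeats a state. The endpoints of different rounds are also distinct. A round has between $m/2$ and $m$ steps and changes every bit of its register once or twice. There are enough words for $N+1$ steps, and the claims follow. ∎

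**Proof of Theorem 4.1.** We show that the landscape of Section 4 keeps all but $o(L)$ loci in $[1/4,3/4]$ for a time at least $cN/\beta$. Replacing $\omega$ by $\min(\omega^{1/3},\log L)$ then gives the theorem. The bound on $K$ follows from $|f|\le L^3\Lambda$. All error terms below are uniform in $k$.

*Step 1: noise and regular states.* Put $v_i=\partial_iV$. Then
$$
dX_i=X_i(1-X_i)v_i\,dt+d\mathcal N_i,\qquad d\operatorname{logit}X_i=v_i\,dt+d\mathcal N_i',
$$
the second equation holding while $X_i\in[0.1,0.9]$. Keep $\mathcal N'_i$ constant at other times. Both $\mathcal N_i$ and $\mathcal N'_i$ are Itô processes with bounded coefficients.

Let $\delta=15m/\beta$ and $\eta=C_1\sqrt{\delta\log L}$, so that $\eta$ has order $\omega^{-1/2}$. Take the constant $C_1$ large. By the exponential martingale inequality, with probability $1-o(1)$ all increments of these processes over subintervals of $[0,L]$ of length at most $\delta$ are at most $\eta$ in absolute value. We work on this event.

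Let $T_0=0$, and let $T_k$ be the first time after $T_{k-1}$ at which $\xi_k=0.72$. Call $[T_{k-1},T_k]$ *stage $k$*. A state in stage $k$ is *regular* if:

- (a) for each $k'<k$, the loci of $Y_{k'}$ are fixed for allele 0, in the labelling of step $k'$;
- (b) within each block, the logits of the loci outside $Y_1\cup\dots\cup Y_k$ differ by at most $\sqrt\eta$;
- (c) $\xi_k\ge0.26$, and $0.26\le|s_j-z_k(j)|\le0.29$ for $j\ne j_k$, except that $0.29$ is replaced by $0.36$ for $j=j_{k+1}$ when $\xi_k\ge0.6$.

The loci in (b) then have frequencies within $o(1)$ of their block average, and hence in $[1/4,3/4]$.

All estimates are made up to the first time at which the state is not regular or a stage has lasted $5/\beta$. They improve these inequalities strictly. Outside an event of probability $o(1)$, they also give regularity at the start of the next stage. By continuity of the paths, that first time does not occur before $T_N$.

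*Step 2: the drift.* Let $x$ be regular in stage $k$. Let $\sigma$ satisfy (a) and have block averages within $0.01$ of $s(x)$. If $\xi_k(\sigma)\ge0.4$, then $s(\sigma)\in R_k$. Otherwise $s(\sigma)\in R_{k-1}$, and for $k>1$ also $\xi_{k-1}(\sigma)\ge0.7$. In that case $g_{k-1}=1$, $g_k=0$ and $\Phi_{k-1}=\Phi_k$. In all cases $f(\sigma)=f_k(\sigma)$.

By Hoeffding's inequality, some block average deviates by more than $0.009$ with probability at most $2me^{-1.6\cdot10^{-4}b}$. On the other hand $|f|,|f_k|\le L^3e^{\Delta^2b/8}$. So $f$ can be replaced by $f_k$ in computing $v_i$, with exponentially small error, for every locus outside $Y_1\cup\dots\cup Y_{k-1}$.

The function $\partial_j\Phi_k$ is Lipschitz and depends on at most two coordinates, each of which has standard deviation at most $b^{-1/2}$. Thus, for such a locus $i$ in block $j$,
$$
v_i=\beta\,\partial_j\Phi_k(s(x))+\Lambda\,\partial_i\langle g_k\rangle_x+O(L^{-1/3}).\tag{11}
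$$
The middle term vanishes unless $j=j_k$.

*Step 3: motion of the blocks.* In block $j_k$, denote the first term of (11) by $v^*$. The choice of $\phi,\chi,\psi$ gives $\beta/2\le v^*\le C\beta$. As $g_k$ is nondecreasing in $S$, we have $v_i\ge v^*-o(1)$ for $i\in Z_k$. Fix such an $i$ and put
$$
\ell(t)=\operatorname{logit}X_i(T_{k-1})+\int_{T_{k-1}}^tv_i\,ds.
$$
This function is increasing, and is within $o(1)$ of the logits of $\xi_k$ and of all loci in $Z_k$. It runs from a value in $[-1.05,-0.57]$ to $\operatorname{logit}(0.72)+o(1)$, where $\operatorname{logit}(0.72)=0.944\ldots$. Hence $\int v_i\,dt<2$ over the stage, and the stage lasts at most $(4+o(1))/\beta$. The part after $\xi_k$ first reaches $0.69$ lasts at most $0.3/\beta$, and $\xi_k>0.6$ during it.

Any other block rests for at most $3m$ stages, hence for a time at most $\delta$. It starts resting at distance $0.28$ from its coordinate of $z_k$. The term $\psi$ only decreases this distance, and has no effect below $0.27$. The distance therefore stays in $[0.27-o(1),0.28+o(1)]$.

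The one exception is block $j_{k+1}$ after $\xi_k$ reaches $0.69$. It then receives an additional nonnegative push, and its total selection coefficient is at most $\beta+o(1)$. So $\xi_{k+1}$ stays in $[0.27-o(1),0.355+o(1)]$. This proves (c). By (11), the logit differences in (b) change by at most $3\eta$ during a rest.

*Step 4: loss of the loci in $Y_k$.* Let $y$ be the average frequency in $Y_k$, and $S'=S-\sigma_i$. For fixed $y$, the increments from $S=u$ to $S=u+1$ of $\Lambda\mathbf 1\{S\ge h\}(1-y\gamma^{S-h+1})$ are
$$
e_u=\Lambda(1-y)\mathbf 1\{u=h-1\}+\Lambda y(1-\gamma)\gamma^{u-h+1}\mathbf 1\{u\ge h-1\}.\tag{12}
$$
Define
$$
G_0=\Lambda\langle\mathbf 1\{S'=h-1\}\rangle,\qquad G_1=\Lambda\langle\gamma^{S'-h+1}\mathbf 1\{S'\ge h-1\}\rangle,\qquad G_2=x_i\gamma G_1+(1-x_i)(G_1-G_0).
$$
Then $G_1/5\le G_2\le G_1$, and for $a\in Y_k$ formula (11) gives
$$
v_i=v^*+(1-y)G_0+(1-\gamma)yG_1+o(1),\qquad v_a=v^*-G_2/r+o(1).\tag{13}
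$$

Let $P_u$ be the probability that $S$, with one or two of its summands removed, equals $u$. All odds in $Z_k$ are $e^{\ell+o(1)}$. Counting configurations gives
$$
P_{h-1}=\cosh(\ell/2)^{-b}e^{o(b)},\qquad P_{u-1}\ge e^{-\ell-o(1)}P_u\quad(u\ge h-1).\tag{14}
$$
For the second bound, compare each configuration of $u$ ones with the $u$ configurations obtained by deleting a one. It follows that:

- $G_0$ is exponentially small in $b$ when $|\ell|\ge2\Delta$;
- $G_1\le bG_0$ when $\ell\le-2\Delta$.

Moreover, when $\ell\ge\varepsilon$ the event $S'\ge h-1$ has probability at least $1/2$, so $G_1\ge\Lambda\gamma^b/2$. This is exponentially large, by the choice of $\gamma$.

Each $X_a$ starts the stage in $[0.26,0.36]$. Since $\int v^*dt\le2+o(1)$, it stays below $0.87$. Since it also stays nonnegative, $\int X_a(1-X_a)G_2/r\,dt\le0.87$. Hence $\int yG_2/r\,dt\le7$, and
$$
\int(1-\gamma)yG_1\,dt\le35r(1-\gamma)=0.7.
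$$
After reaching $2\Delta$, the function $\ell$ must still advance by $0.94$. By (13), the term $v^*$ supplies at least $0.2$ of this. So this last part of the stage lasts at least $c_0/\beta$, for an absolute constant $c_0>0$.

Up to the time when $\ell=2\Delta$, (13) gives $\int(1-\gamma)yG_1\,dt\le4\Delta+o(1)$. Consequently
$$
y\ge0.26-o(1)-\int\frac{yG_1}r\,dt\ge0.26-\frac{4\Delta}{20\Delta}-o(1)\ge0.05\qquad\text{while }\ell\le2\Delta.\tag{15}
$$

After that time, $v_a\le-\Lambda_1$, where $\Lambda_1=\Lambda\gamma^b/(20r)$. Whenever $0<X_a\le0.87$ and $v_a\le-\Lambda_1$, the drift of $\sqrt{X_a}$ is at most
$$
-(1-X_a)\Big(\frac{\Lambda_1\sqrt{X_a}}2+\frac1{8\sqrt{X_a}}\Big)\le-0.06\sqrt{\Lambda_1}.
$$
By optional stopping, these conditions persist for a mean time at most $17/\sqrt{\Lambda_1}$. Apply Markov's inequality and a union bound over the $rN$ loci concerned. With probability $1-o(1)$, every locus of every $Y_k$ hits zero before $T_k$. This proves (a).

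*Step 5: contraction.* Let $i'$ be another locus of $Z_k$, and take $P_u$ to be the law of $S-\sigma_i-\sigma_{i'}$. Put $A=\sum_ue_uP_u$ and $A'=\sum_ue_{u+1}P_u$. By (11),
$$
v_i=v^*+(1-x_{i'})A+x_{i'}A'+O(L^{-1/3}),
$$
and symmetrically for $i'$. Thus $\Theta=\operatorname{logit}X_i-\operatorname{logit}X_{i'}$ satisfies
$$
d\Theta=-\lambda\Theta\,dt+d\mathcal R,\qquad\lambda=\kappa\,(A'-A).
$$
Here $\kappa\in[0.18,0.25]$ is a difference quotient of the logistic function, and the increments of $\mathcal R$ within the stage are at most $3\eta$. Since $v_i\ge(A+A')/4$, we have $|\lambda|\le v_i$, and so $\int|\lambda|\,dt\le2$.

From (14) and (12) respectively,
$$
A'\ge e^{-\ell-o(1)}A,\qquad A'\ge\gamma A-\Lambda P_{h-1}.\tag{16}
$$
There are three ranges to consider.

- For $\ell\le-\Delta/4$, the first inequality gives $\lambda\ge0$. When also $\ell\ge-\Delta/2$, the quantity $A\ge(1-\gamma)\Lambda P_{h-1}$ is exponentially large. Then $v_i\le(1+o(1))A'$, and so $\lambda\ge\Delta v_i/25$.
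- For $-\Delta/4\le\ell\le\varepsilon$, the first inequality gives $\lambda\ge-2\varepsilon v_i$.
- For $\ell\ge\varepsilon$ we have $\Lambda P_{h-1}=o(v_i)$. For $\ell\ge2\Delta$ this is immediate from (14). For $\ell\le2\Delta$ it holds because (13) and (15) give $v_i\ge c\Lambda\gamma^b$, while $\gamma>1/\cosh(\varepsilon/2)$. The second inequality in (16) then gives $\lambda\ge-2\varepsilon v_i$.

Since $d\ell=v_i\,dt$, over the whole stage
$$
\int\lambda\,dt\ge\frac{\Delta^2}{100}-2\varepsilon\ge\frac{\Delta^2}{200}.
$$
Solve the linear equation for $\Theta$ and integrate the $\mathcal R$ term by parts. This gives
$$
|\Theta(T_k)|\le e^{-\Delta^2/200}|\Theta(T_{k-1})|+C\eta,\qquad\sup_{[T_{k-1},T_k]}|\Theta|\le C\big(|\Theta(T_{k-1})|+\eta\big).
$$
The logit differences in (b) start at zero, and grow by at most $3\eta$ between two stages of the same block. They are therefore $O(\eta)=o(\sqrt\eta)$ at all times, which proves (b).

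With probability $1-o(1)$, all $N$ stages are thus regular and $T_N\ge c_0N/\beta$. Only $rN+m=o(L)$ loci belong to some $Y_k$ or to no block, and all the others remain in $[1/4,3/4]$. ∎

**Proof of Corollary 4.2.** The upper bound is Theorem 3.1.

A neutral locus started at $1/2$ is polymorphic at time $t$ with probability at least $4\,\mathrm E[X_t(1-X_t)]=e^{-t}$. For $L$ independent loci this gives $\Pr(\tau>\log L)\ge1/2$, and hence the first lower bound.

Suppose that $\epsilon_L=T(L,L)\log^2L/L$ tends to zero along a subsequence. Theorem 4.1, with $\omega=\epsilon_L^{-1/2}$ along that subsequence, gives $\epsilon_L\ge\frac12\sqrt{\epsilon_L}$ for large $L$, a contradiction. So $T(L,L)\ge cL/\log^2L$ for all $L\ge2$. Finally $T(L,p)\ge T(p,p)$, because the other loci can be started fixed. ∎
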